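# Nearly Linear Time Submodular Function Minimization for Directionally Convex Functions of a Fixed Number of Nonnegative Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We study submodular functions of the form $z(X)-g(w(X))$, where $z$ is modular, $w(X)$ is a sum of nonnegative $d$-dimensional vectors, and $g$ is directionally convex. Itoko and Iwata minimized a subclass with $d=2$ by enumerating the lower extreme points of a zonotope. On a ground set of size $n$, there can be $\Theta(n^d)$ such points. We show that the enumeration can be avoided. For every fixed $d$, a randomized algorithm finds an exact minimizer with an expected $O(n\log^{d(d+1)/2}n)$ real arithmetic operations and evaluations of $g$. The method also applies when $z$ is replaced by the cut function of a graph with $m$ arcs. It then takes $(n+m)^{1+o(1)}$ time for fixed $d$ and polynomially bounded integer data.

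## 1 Introduction

Suppose that each element $i$ of an $n$-element set $V$ carries a cost $z_i\in\mathbb R$ and a weight vector $w_i\in\mathbb R^d_+$. We write $z(X)$ and $w(X)$ for their sums over $X\subseteq V$. A real function $g$ on the box $D:=\{v\mid 0\le v\le w(V)\}$ is *directionally convex* [17] if it is convex in each variable and

$$g(u+a)-g(u)\le g(v+a)-g(v)\qquad(0\le u\le v,\ a\ge 0,\ v+a\in D).\tag{1}$$

For smooth $g$, this means that all second partial derivatives are nonnegative. Joint convexity is not required. Our problem is to minimize

$$f(X):=z(X)-g(w(X))\qquad(X\subseteq V).\tag{2}$$

Condition (1) makes $f$ submodular (see Appendix).

Itoko and Iwata [13] treated the case $g(x,y)=y\,h(x)$ with $h$ nonnegative, nondecreasing and convex, which describes the preemptive multiclass M/M/1 queue. They proved that the minimum is attained at a lower extreme point of the zonotope generated by the vectors $(w_i,z_i)$, and they visited all these points in $O(n^2)$ time. The same plan works for (2), and it is the standard approach to related problems of low rank [2, 16]. It takes $O(n^d)$ time for $d\ge2$ [8]. Submodularity motivates the problem in [13], but it does nothing to shorten the enumeration. This raises a question: *must the exponent of $n$ grow with $d$, or does submodularity allow us to skip almost all of the zonotope?*

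General algorithms give a partial answer. The fastest strongly polynomial one, due to Ene and Nguyen [9], uses $O(n^2\log n)$ function evaluations and $n^3\log^{O(1)}n$ additional time. Nearly linear numbers of evaluations are known for functions with small integer values [3] and for functions with a sparse minimizer [12], but (2) need not have either property. Stobbe and Krause [19] gave a first-order method for separable $g$. When every $w_i$ is a unit vector, (2) amounts to searching a $d$-dimensional Monge array, which Aggarwal and Park [1] do in nearly linear time. For general weights and general $g$, we know of no earlier subquadratic bound, even for $d=2$.

We show that the exponent of $n$ is one in every fixed dimension. Our algorithm always returns an exact minimizer, and its expected running time is $O(n\log^{d(d+1)/2}n)$ (Theorem 4.7). For integer weights with coordinate sums at most $U$, a simpler version takes $O(n\log^dU)$ expected time (Theorem 4.4). For integer data, we also obtain a deterministic reduction in which $z$ may be any submodular function (Theorem 3.3). The geometry alone cannot give such bounds. If $g$ is convex instead of directionally convex, the minimum is still attained at a lower extreme point, yet $\Omega(n^d)$ evaluations are necessary (Remark 4.8).

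The main step is a splitting theorem. We freeze one argument of $g$ at an arbitrary value $\omega$ and take the Lagrangian relaxation of the constraint that the corresponding sum equals $\omega$. This is a problem of dimension $d-1$. It yields two sets $Y^-\subseteq Y^+$, and the smallest minimizer of $f$ either lies inside $Y^-$ or contains $Y^+$. The two remaining subproblems share no undecided element. For separable $g$, this comes down to the nestedness of parametric minimizers [20], which underlies the decomposition algorithms in [11, 14]. The new point is that it remains true when the arguments of $g$ interact. The hyperplane arrangement dual to the zonotope then serves to choose $\omega$ and to find the multiplier, and it is never constructed.

Throughout, $d$ is fixed and constants may depend on it. Arithmetic operations, comparisons and evaluations of $g$ take unit time. If the weights are integers, it suffices that $g$ be defined and satisfy (1) at the integer points of $D$, and $\omega$ is then always an integer.

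Section 2 describes two applications. Section 3 proves the splitting theorem and the reduction, and Section 4 gives the nearly linear time algorithms.

## 2 Queueing Systems and Dense Networks

### 2.1 Batch Arrivals

Consider a single preemptive server with job classes $V$, where class $i$ has exponential service times of rate $\mu_i$. Jobs arrive in batches from $d-1$ independent Poisson streams. Stream $k$ has rate $\nu_k$, and its batch size $N_k$ has a finite second moment. Each job of that stream independently belongs to class $i$ with probability $p_{ik}$. Put

$$w_{ik}:=\frac{\nu_k\,\mathrm E[N_k]\,p_{ik}}{\mu_i}\quad(k<d),\qquad \rho_i:=\sum_{k<d}w_{ik},\qquad w_{id}:=\frac{\rho_i}{\mu_i},$$

and assume $\rho(V)<1$. By the Pollaczek–Khinchine formula, the mean workload of the system fed only by the classes in $X$ is $g(w(X))$, where

$$g(v)=\frac{v_d+\sum_{k<d}\kappa_kv_k^2}{1-\sum_{k<d}v_k},\qquad \kappa_k:=\frac{\mathrm E[N_k(N_k-1)]}{2\nu_k\mathrm E[N_k]^2}.$$

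The power series of $g$ has nonnegative coefficients, so $g$ is directionally convex.

The conservation laws [10, 18] describe the mean sojourn time vectors $s$ achievable by work-conserving policies. They are the solutions of $\sum_{i\in X}\rho_is_i\ge g(w(X))$ for all $X$, with equality for $X=V$. Testing a target $s$ is therefore an instance of (2) with $z_i=\rho_is_i$. It takes nearly linear time for any fixed number of streams. One stream of single arrivals gives the system of [13].

### 2.2 Cuts of Low Nonnegative Rank

Let a complete directed graph on $V$ have capacities $c_{ij}=\sum_{k=1}^pa_{ik}b_{jk}$, given by nonnegative factors. The capacity of the arcs leaving $X$ is

$$\sum_{k=1}^p a_k(X)\,b_k(V)-\sum_{k=1}^pa_k(X)\,b_k(X).$$

This has the form (2) with $d=2p$ and $g(v)=\sum_kv_kv_{p+k}$. Arcs from a source and to a sink add only a modular term and a constant. Hence, for fixed $p$, a minimum $s$–$t$ cut can be found in nearly linear time in $n$, although the graph has $\Theta(n^2)$ arcs.

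## 3 Splitting Approach

In this section, an *instance of dimension $d$* is a function $f(X)=f_0(X)-g(w(X))$ with $f_0$ submodular. It is *linear* if $f_0$ is modular up to a constant.

For $A\subseteq B$, the *interval* $[A,B]$ is the family $\{X\mid A\subseteq X\subseteq B\}$. The elements of $B\setminus A$ are *free*, and their number is the *size* of the interval. The restriction of $f$ to an interval is again an instance, whose ground set consists of the free elements. The minimizers over an interval are closed under union and intersection, so there is a smallest one and a largest one. To *solve* an instance means to find its smallest minimizer. The largest one is obtained by solving the instance $X\mapsto f(V\setminus X)$ (see Appendix).

### 3.1 Freezing One Coordinate

Write $w_i=(w_i',x_i)$, where $x_i$ is the last coordinate, and define

$$F(X,\omega):=f_0(X)-g(w'(X),\omega)\qquad(0\le\omega\le x(V)).$$

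Then $f(X)=F(X,x(X))$, and directional convexity gives three properties.

- **(F1)** $F(\cdot,\omega)$ is submodular.
- **(F2)** If $X\subseteq Y$, then $F(Y,\omega)-F(X,\omega)$ is nonincreasing in $\omega$.
- **(F3)** $F(X,\cdot)$ is concave.

For fixed $\omega$ and $t$, the function $F(X,\omega)-t\,x(X)$ is an instance of dimension $d-1$. An interval $[A,B]$ is *flat* if $x(A)=x(B)$. On a flat interval, $f$ itself is an instance of dimension $d-1$.

Fix an interval $[A,B]$ and a value $\omega$ with $x(A)\le\omega<x(B)$. Let

$$\phi(t):=\min\{F(X,\omega)-t\,(x(X)-\omega)\mid X\in[A,B]\},\tag{3}$$

and let $Y(t)$ be the smallest minimizer in (3). The function $\phi$ is concave and piecewise linear. Its first slope is $\omega-x(A)\ge0$ and its last slope is $\omega-x(B)<0$, so it has a largest maximizer $\tau$.

Inside a linear piece of $\phi$, the family of minimizers does not change. At a breakpoint, the smallest minimizer has the least value of $x$, so it is also the smallest minimizer on the piece to the left. Thus the left slope of $\phi$ at $t$ is $\omega-x(Y(t))$. Likewise, the largest minimizer gives the right slope.

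Let $Y^-:=Y(\tau)$, and let $Y^+$ be the value of $Y(t)$ on the piece to the right of $\tau$. Both sets attain the minimum in (3) at $t=\tau$, and

$$Y^-\subseteq Y^+,\qquad x(Y^-)\le\omega<x(Y^+).\tag{4}$$

To *split $[A,B]$ at $\omega$* means to replace it by $[A,Y^-]$ and $[Y^+,B]$. These two intervals have disjoint free sets.

### 3.2 Validity of a Split

We begin with a two-point analogue of the inequality behind [13, Theorem 3.4].

**Lemma 3.1** There is $\lambda\in(0,1]$ with $\lambda f(Y^-)+(1-\lambda)f(Y^+)\le\phi(\tau)$.

*Proof.* Put $a=x(Y^-)$ and $b=x(Y^+)$. By (4), there is $\lambda\in(0,1]$ with $\lambda a+(1-\lambda)b=\omega$. Then $\phi(\tau)=\lambda F(Y^-,\omega)+(1-\lambda)F(Y^+,\omega)$. Applying (F2) and then (F3), we obtain

$$\begin{aligned}
\lambda f(Y^-)+(1-\lambda)f(Y^+)
&\le\lambda F(Y^-,a)+(1-\lambda)\bigl(F(Y^-,b)+F(Y^+,\omega)-F(Y^-,\omega)\bigr)\\
&\le F(Y^-,\omega)+(1-\lambda)\bigl(F(Y^+,\omega)-F(Y^-,\omega)\bigr)=\phi(\tau).\qquad\square
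\end{aligned}$$

**Theorem 3.2** The smallest minimizer $X^*$ of $f$ over $[A,B]$ satisfies $X^*\subseteq Y^-$ or $X^*\supseteq Y^+$.

*Proof.* If $\phi(\tau)\le f(X^*)$, then Lemma 3.1 shows that $Y^-$ minimizes $f$, and hence $X^*\subseteq Y^-$. Otherwise, with $\omega^*:=x(X^*)$, we have

$$F(X^*,\omega)-\tau(\omega^*-\omega)\ge\phi(\tau)>F(X^*,\omega^*).$$

In particular, $\omega^*\ne\omega$. Let $-\sigma$ be the slope of the chord of $F(X^*,\cdot)$ between $\omega$ and $\omega^*$. The last inequality then reads

$$(\sigma-\tau)(\omega^*-\omega)>0.$$

First suppose $\omega^*>\omega$. Then $\sigma>\tau$, and we can choose $t\in(\tau,\sigma]$ with $Y(t)=Y^+$. Assume that $Y^+\not\subseteq X^*$, and put $\delta:=x(Y^+\setminus X^*)$. By (F2), (F1) and the minimality of $Y(t)$, in this order,

$$\begin{aligned}
f(X^*\cup Y^+)-F(X^*,\omega^*+\delta)
&\le F(X^*\cup Y^+,\omega)-F(X^*,\omega)\\
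&\le F(Y^+,\omega)-F(X^*\cap Y^+,\omega)<t\delta.
\end{aligned}$$

By (F3), we also have $F(X^*,\omega^*+\delta)-f(X^*)\le-\sigma\delta$. Adding the two inequalities gives $f(X^*\cup Y^+)<f(X^*)$, a contradiction. Hence $X^*\supseteq Y^+$.

Next suppose $\omega^*<\omega$, so that $\sigma<\tau$. Put $\delta:=x(X^*\setminus Y^-)$. By (F2), (F1) and the optimality of $Y^-$ at $\tau$,

$$\begin{aligned}
F(X^*,\omega^*-\delta)-f(X^*\cap Y^-)
&\ge F(X^*,\omega)-F(X^*\cap Y^-,\omega)\\
&\ge F(X^*\cup Y^-,\omega)-F(Y^-,\omega)\ge\tau\delta.
\end{aligned}$$

By (F3), we also have $f(X^*)-F(X^*,\omega^*-\delta)\ge-\sigma\delta$. Adding these gives $f(X^*\cap Y^-)\le f(X^*)$. Since $X^*$ is the smallest minimizer, $X^*\subseteq Y^-$. □

### 3.3 Bisection

Suppose that the weights are integers and that every coordinate of $w(V)$ is at most $U$, where $U\ge2$. The *bisection scheme* solves an interval $[A,B]$ as follows. If it is flat, solve it in dimension $d-1$. Otherwise, split it at $\lfloor(x(A)+x(B))/2\rfloor$, solve both parts recursively, and return the better set. In case of a tie, return the set from the lower part.

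The scheme is correct by Theorem 3.2. By (4), the quantity $x(B\setminus A)$ is at least halved in each part, so the recursion has depth $O(\log U)$. Intervals at the same depth have disjoint free sets. Therefore, *each element is free in $O(\log U)$ intervals of the scheme.* An interval of size zero needs only one function evaluation.

Let a *base problem* be the task of finding the smallest minimizer of $f_0(X)-c(X)$ over an interval, for a given vector $c$.

**Theorem 3.3** Fix $d$. Let $f_0$ be submodular, and let $f_0$, $g$ and the weights be integral. Suppose that $|f_0|$, $|g|$ and the coordinates of $w(V)$ are at most $M$, where $M\ge2$. Then $f$ can be minimized deterministically by solving base problems such that each element is free in only $O(\log^{2d}M)$ of them. The entries of the vectors $c$ are rationals of $O(\log M)$ bits. The remaining work consists of $O(n\log^{2d}M)$ arithmetic operations and evaluations of $f_0$ and $g$.

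*Proof.* We use induction on $d$. An instance of dimension zero is a base problem. For $d\ge1$, we run the bisection scheme and implement each split as follows.

Every breakpoint of $\phi$ is an integer of absolute value at most $4M$ divided by a positive integer at most $M$. Distinct breakpoints therefore differ by at least $1/M^2$. Moreover, $t\le\tau$ holds if and only if $x(Y(t))\le\omega$. Put $q:=2M^2$. A binary search on the multiples of $1/q$ in $[-4M,4M+1]$ finds consecutive multiples $t_1\le\tau<t_2$ with $O(\log M)$ computations of $Y(t)$. As $\tau$ is the only breakpoint in $[t_1,t_2]$, we have $Y(t_1)=Y^-$ and $Y(t_2)=Y^+$.

Each of these computations solves the integral instance $qF(X,\omega)-qt\,x(X)$. It has dimension $d-1$, its data are bounded by $12M^4$, and its base problems are base problems for $f_0$. Each element is free in $O(\log^2M)$ instances of dimension $d-1$, including the flat ones. Outside these instances, the work is proportional to the sum of their sizes. The induction hypothesis completes the proof. □

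**Corollary 3.4** Fix $d$, and let $f_0$ be a modular function plus the cut function of a directed graph on $V$ with $m$ arcs and nonnegative capacities. If the capacities, costs, weights and values of $g$ are integers of absolute value $n^{O(1)}$, then $f$ can be minimized deterministically in $(n+m)^{1+o(1)}$ time.

*Proof.* Store each restriction of $f_0$ as the subgraph induced by the free vertices, together with a modular term and a constant. This representation is obtained from that of the parent interval in linear time. A base problem is a minimum cut problem on this subgraph with a source and a sink added, and its smallest minimizer is read from the residual graph of a maximum flow.

By Theorem 3.3, these networks have total size $(n+m)\log^{O(1)}n$. A maximum flow in a network with $m'$ arcs and integer capacities at most $C$ can be found deterministically in $m'^{\,1+o(1)}\log C$ time [4]. Summing over the networks proves the claim. □

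## 4 Geometric Approach

From now on, the instance is linear, as in (2). Section 3.3 uses two binary searches, one for $t$ and one for $\omega$, whose lengths depend on the numerical data. We replace them in turn by geometric searches.

### 4.1 Lower Extreme Points and Cuttings

For $\theta\in\mathbb R^d$, define

$$S(\theta):=\{i\in V\mid\theta\cdot w_i>z_i\}.$$

Each $i$ with $w_i\neq0$ determines a hyperplane $H_i:=\{\theta\mid\theta\cdot w_i=z_i\}$. As in [13], the sets $S(\theta)$ correspond to the cells of this arrangement and to the lower extreme points of the zonotope. The next lemma extends [13, Theorem 3.4].

**Lemma 4.1** The smallest minimizer $X^*$ of $f$ equals $S(\theta)$ for all $\theta$ in some nonempty open set. The same holds for the smallest minimizer of $F(X,\omega)-t\,x(X)$ over $2^V$, for any $\omega$ and $t$.

*Proof.* Put $v:=w(X^*)$, and let $e_k$ denote the $k$-th unit vector. Since $g$ is convex in the $k$-th variable, there is a real $\theta_k$ such that $g(v+\xi e_k)-g(v)\ge\theta_k\xi$ for the finitely many values $\xi=w_{ik}$ with $i\notin X^*$ and $\xi=-w_{ik}$ with $i\in X^*$. We change one coordinate at a time and apply (1). For $i\notin X^*$, this gives

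$$z_i\ge g(v+w_i)-g(v)\ge\sum_k\bigl(g(v+w_{ik}e_k)-g(v)\bigr)\ge\theta\cdot w_i.$$

For $i\in X^*$, the set $X^*\setminus\{i\}$ is not a minimizer, and hence

$$z_i<g(v)-g(v-w_i)\le\sum_k\bigl(g(v)-g(v-w_{ik}e_k)\bigr)\le\theta\cdot w_i.$$

Thus $X^*=S(\theta)$. For the second function, apply this argument in dimension $d-1$ with costs $z_i-tx_i$, and append $t$ as the last coordinate of $\theta$. In either case, the weights are nonnegative, so $S(\theta)$ is unchanged if the coordinates of $\theta$ are decreased slightly. This gives the open set. □

We use the following result on $(1/r)$-*cuttings*.

**Theorem 4.2 ([7])** Fix $j$ and $r\ge2$. Given $N$ hyperplanes in $\mathbb R^j$, one can find in $O(N)$ time at most $c_jr^j$ possibly unbounded simplices with disjoint interiors that cover $\mathbb R^j$, such that each interior meets at most $N/r$ of the hyperplanes. The constant $c_j$ depends only on $j$.

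For a simplex $\Delta$ of a cutting of the hyperplanes $H_i$, let $I_\Delta$ be the smallest interval containing $S(\theta)$ for all $\theta$ in the interior of $\Delta$. An element $i$ is free in $I_\Delta$ only if $H_i$ meets that interior. Hence $I_\Delta$ has size at most $n/r$, and it can be computed in $O(n)$ time. Each of the minimizers in Lemma 4.1 belongs to some $I_\Delta$.

### 4.2 Finding the Multiplier

The following lemma applies Chan's randomized optimization technique [5, 6]. We include the argument for the one-dimensional case that we need.

**Lemma 4.3** Suppose that linear instances of dimension $d-1$ and size at most $n$ can be solved in expected time $T(n)$, where $T(n)/n\ge1$ is nondecreasing. Then an interval of size $n$ in dimension $d$ can be split at any admissible $\omega$ in expected time $O(T(n))$.

*Proof.* For a subinterval $J$, let $\phi_J$ be the function (3) with the minimum taken over $J$. For a pair $P=(J,J')$, put $\phi_P:=\min\{\phi_J,\phi_{J'}\}$. Call $P$ *proper* if $\phi_P$ has a largest maximizer, and denote this maximizer by $\tau_P$. The pair is proper exactly when $J\cup J'$ contains both a set with $x(X)\le\omega$ and a set with $x(X)>\omega$, which is checked at the ends of the two intervals.

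We show how to compute $\tau_P$ for a proper pair of intervals of size at most $n$. Taking $J=J'=[A,B]$ then gives $\tau$. Let $r$ be a constant to be chosen below. If $n\le r$, we enumerate all the sets.

Otherwise, apply Theorem 4.2 to the restrictions to $J$ and to $J'$. This yields a family $\mathcal J$ of at most $\ell:=2c_dr^d$ subintervals, each of size at most $n/r$. By Lemma 4.1,

$$\phi_P=\min\{\phi_I\mid I\in\mathcal J\}.$$

All these functions are piecewise linear. Hence one of them agrees with $\phi_P$ just to the left of $\tau_P$, and one agrees with it just to the right. The corresponding intervals form a proper pair $Q$ with $\tau_Q=\tau_P$.

For any given $t$, the smallest and largest minimizers over the members of $\mathcal J$ give the value and both one-sided slopes of every $\phi_I$ at $t$. They therefore tell us whether $t$ is less than, equal to, or greater than $\tau_P$, and likewise for every $\tau_Q$. This *test* takes $O(\ell\,T(n)+\ell^2)$ expected time.

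Start with the list of all proper pairs from $\mathcal J$. Choose a pair $Q$ from the list uniformly at random, compute $t:=\tau_Q$ recursively, and test $t$. If $t=\tau_P$, stop. Otherwise, delete every pair whose value equals $t$ or is separated from $\tau_P$ by $t$, and repeat. Pairs with value $\tau_P$ are never deleted, so the search succeeds.

Order the pairs on one side of $\tau_P$ by the distance of their values from $\tau_P$. The $j$-th of them is chosen with probability at most $1/j$. The expected number of iterations is thus at most $1+2\sum_{j\le\ell^2}1/j\le c\log r$, where $c$ depends only on $d$. The expected time $L(n)$ satisfies

$$L(n)\le c\log r\cdot L(n/r)+O(T(n)).$$

Choose $r$ with $c\log r\le r/2$. Since $T(n/r)\le T(n)/r$, we obtain $L(n)=O(T(n))$.

Finally, compute the smallest minimizer $Y^-$ and the largest minimizer $\bar Y$ in (3) at $\tau$. The minimizers just to the right of $\tau$ are the minimizers at $\tau$ with the largest value of $x$. These are the ones that contain $A^+:=A\cup\{i\in\bar Y\mid x_i>0\}$. Hence $Y^+$ is the smallest minimizer at $\tau$ over $[A^+,B]$, which takes one more computation in dimension $d-1$. □

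**Theorem 4.4** Fix $d$. If the weights are integers and every coordinate of $w(V)$ is at most $U$, where $U\ge2$, then (2) can be minimized exactly in $O(n\log^dU)$ expected time. The costs and the values of $g$ may be arbitrary reals.

*Proof.* Dimension zero takes $O(n)$ time. In dimension $d\ge1$, run the bisection scheme with the splits of Lemma 4.3. The instances of dimension $d-1$ that arise also have integer weights with sums at most $U$. Each element is free in $O(\log U)$ intervals of the scheme, so each dimension contributes a factor $O(\log U)$. □

### 4.3 Choosing the Split Values

For real weights, bisection may remove only one element at each level. We therefore choose $\omega$ so as to refute a guess of the minimizer.

**Lemma 4.5** Given $S\in[A,B]$, at most two splits replace $[A,B]$ by at most three subintervals with disjoint free sets, such that each of them is flat or does not contain $S$. The smallest minimizer over $[A,B]$ belongs to one of them.

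*Proof.* Put $\omega:=x(S)$. If $\omega<x(B)$, split at $\omega$. By (4), the upper part $[Y^+,B]$ does not contain $S$. If $\omega=x(B)$, put $Y^-:=B$. In both cases, it remains to treat $[A,Y^-]$, and $x(Y^-)\le\omega$.

We are done if this interval is flat or if $x(Y^-)<\omega$. Otherwise, let $\varepsilon$ be the least positive $x_i$ among its free elements, and split it at $\omega-\varepsilon$. Every set in the lower part has $x(X)<\omega$, so that part does not contain $S$. The free elements of the upper part have total $x$-weight less than $\varepsilon$, so that part is flat. The last assertion follows from Theorem 3.2. □

The algorithm maintains a *main interval*, initially $[\emptyset,V]$. A *probe at $S$* applies Lemma 4.5 to the main interval. The largest nonflat part becomes the new main interval, and the other parts are set aside. If all parts are flat, the main interval becomes the empty family.

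At all times, the main interval and the intervals set aside have pairwise disjoint free sets, and one of them contains the smallest minimizer $X^*$ of $f$. Every nonflat interval that is set aside has size at most $n/2$. Define

$$K:=\{\theta\in\mathbb R^d\mid S(\theta)\text{ belongs to the main interval}\}.$$

This set is convex, being empty or described by at most $n$ weak or strict linear inequalities. It never grows. A probe at $S$ removes from $K$ every $\theta$ with $S(\theta)=S$.

The next lemma follows the pattern of Megiddo's multidimensional search [15], with probes playing the role of a separation oracle.

**Lemma 4.6** Let $E\subseteq\mathbb R^d$ be an affine subspace of dimension $j$. One can make $K\cap E$ empty with $O(\log^jn)$ probes and $O(n\log^jn)$ additional time.

*Proof.* If $E=\{\theta\}$ and $\theta\in K$, one probe at $S(\theta)$ suffices. Let $j\ge1$. We keep a list of elements such that, for every $i$ outside the list, the truth of $i\in S(\theta)$ is constant on $K\cap E$. Initially, the list consists of those $i$ for which $H_i\cap E$ is a hyperplane of $E$.

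A *round* proceeds as follows. Compute a $(1/2)$-cutting of $E$ for the listed hyperplanes. Apply the induction hypothesis to each of the $O(1)$ subspaces of dimension $j-1$ spanned by the facets of its simplices. Afterwards, the convex set $K\cap E$ avoids the boundaries of all the simplices. It is therefore empty or contained in the interior of a single simplex.

Linear programming in fixed dimension [15] finds a point of $K\cap E$, or shows that none exists, in $O(n)$ time. Strict inequalities are handled by maximizing a common slack variable. If there is no such point, we stop. Otherwise, the point identifies the simplex, and we retain in the list only the elements whose hyperplanes meet its interior.

A round at least halves the list and uses $O(\log^{j-1}n)$ probes. After $O(\log n)$ rounds, the list is empty. Then $S(\theta)$ is constant on $K\cap E$, and one more probe finishes the task. □

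**Theorem 4.7** Fix $d$. For real costs, nonnegative real weights and directionally convex $g$, the smallest minimizer of (2) can be found in $O(n\log^{d(d+1)/2}n)$ expected time.

*Proof.* Let $T_d(n)$ denote the expected time in dimension $d$, so that $T_0(n)=O(n)$. For $d\ge1$, perform one round of the procedure in Lemma 4.6 with $E=\mathbb R^d$. This takes $O(\log^{d-1}n)$ probes. By Lemma 4.1, we have $X^*=S(\theta^*)$ for some $\theta^*$. If $X^*$ is still in the main interval, then $\theta^*\in K$.

If $K$ is empty, we may therefore discard the main interval. Otherwise, $K$ lies in the interior of one simplex $\Delta$ of the cutting, and we may replace the main interval by its intersection with $I_\Delta$. This intersection is an interval of size at most $n/2$.

We now have intervals with pairwise disjoint free sets, one of which contains $X^*$. Each of them is flat or has size at most $n/2$. Solve the flat ones in dimension $d-1$ and the others recursively. Among the resulting sets with the least value of $f$, return one of least cardinality. This set is $X^*$.

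By Lemma 4.3, the expected work outside the recursive calls in dimension $d$ is $O(T_{d-1}(n)\log^{d-1}n)$. The recursion has depth $O(\log n)$, and the intervals at each depth have total size at most $n$. Hence

$$T_d(n)=O\bigl(T_{d-1}(n)\log^dn\bigr).$$

The stated bound follows by induction on $d$. □

**Remark 4.8** Directional convexity cannot be replaced by ordinary convexity. Let $n=dN$. For each $k$, take $N$ elements of weight $e_k$ with costs $1,3,\dots,2N-1$. For $g(v)=\|v\|^2$, the function $f$ is nonnegative and vanishes at all $(N+1)^d$ lower extreme points. For $p\in\{0,\dots,N\}^d$, consider the convex function

$$g_p(v):=\max\{\|v\|^2,\ 2p\cdot v-\|p\|^2+1/4\}.$$

It differs from $g$ only in the open ball of radius $1/2$ around $p$. With $g_p$ in place of $g$, the unique minimizer is the cheapest set $X$ with $w(X)=p$. The balls are disjoint, so each evaluation tests at most one value of $p$. For a uniformly random $p$, any algorithm that is always correct needs $\Omega(n^d)$ evaluations in expectation.

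## 5 Conclusion

For every fixed $d$, the function (2) can be minimized exactly in nearly linear expected time, although its zonotope may have $\Theta(n^d)$ lower extreme points. The splitting theorem behind this bound does not use the zonotope, and so it also applies when $z$ is replaced by an arbitrary submodular function.

We have not tried to optimize the power of the logarithm, and we do not know whether the dependence on $d$ can be made polynomial. Our proof also relies on the coordinatewise order. It does not cover $\log\det(I+\sum_{i\in X}a_ia_i^\top)-z(X)$ for vectors $a_i$ of fixed dimension, which is submodular because of the semidefinite order. A nearly linear time algorithm for this function remains to be found.

## Appendix

We verify the elementary properties of instances used above.

For $X,Y\subseteq V$, apply (1) with $u=w(X\cap Y)$, $v=w(Y)$ and $a=w(X\setminus Y)$. This gives

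$$g(w(X))+g(w(Y))\le g(w(X\cap Y))+g(w(X\cup Y)),$$

so every instance is submodular.

Fixing one argument of $g$ preserves directional convexity, which proves (F1). Property (F2) is (1) with the increment $a=(w'(Y\setminus X),0)$. Property (F3) is the convexity of $g$ in its last variable.

Restriction to $[A,B]$ replaces $g(v)$ by $g(w(A)+v)$, and complementation replaces it by $\tilde g(v):=g(w(V)-v)$. Both operations preserve convexity in each variable, and the first clearly preserves (1). For the second, put $p:=w(V)-u-a$. Then

$$\tilde g(u+a)-\tilde g(u)=-\bigl(g(p+a)-g(p)\bigr),$$

which is nondecreasing in $u$ by (1).

Restriction, complementation and freezing all preserve linearity of an instance. Any sequence of them amounts to a single affine substitution in $g$, described by $O(d)$ numbers. Evaluating $g$ in a subproblem therefore still takes constant time.
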